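\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Globally Attracting Kernel Fixed Points for\\ Unnormalized Inputs and General Nonlinear Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide random network transforms the similarity of two inputs by a deterministic kernel map. Joudaki and Hofmann showed that this map has a globally attracting fixed point when the activation is scalar and both inputs sit exactly at a fixed point of the variance. We remove both restrictions. Inputs may have arbitrary norms and any number $m$ of positions, and the layer may mix positions, as convolution, attention and batch normalization do. For nonlinear layers we prove that if the covariance of each input with itself converges, then so does the $m\times m$ cross-covariance, to a limit that depends only on those two limits. For a multilayer perceptron with any continuous non-affine activation, it follows that every bounded kernel sequence converges. For regular layers whose self-covariances converge exponentially to nonsingular limits, the error is $O(\ell^{-1/2^{m-1}})$ at depth $\ell$, and this exponent is optimal for every $m$. In the original scalar setting we give explicit bounds with the optimal exponential rate, and correct one case of the earlier theorem.
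\end{abstract}

\section{Introduction}
Depth changes the geometry of a data set before any training has taken place. At infinite width and random initialization, this change is described by a recursion for the inner products of hidden representations \citep{poole,daniely,schoenholz}. Its limit tells us which relations between the inputs a very deep network retains.

\citet[Theorem 1]{jh} describe this limit for a multilayer perceptron (MLP) with activation $\phi$. They assume that $\E\phi(X)^2=1$ for $X\sim\N(0,1)$ and that both inputs have unit mean square. The recursion then involves one number, $\rho_{\ell+1}=\kappa(\rho_\ell)$, and $\kappa$ is a power series with nonnegative coefficients. They show that all $\rho_0\in(-1,1)$ are attracted to one point $\rho^*\ge0$, and they distinguish four cases with different rates.

Outside this setting the structure used in their proof is lost. If the norms are not at a fixed point, the map changes with the layer. If the norms differ, its coefficients can have either sign. If an input is an image, a sequence or a batch, the kernel is a matrix. We therefore ask: \emph{does a deep nonlinear network still drive the kernel to a limit that is independent of the initial similarity, and how slow can this be?}

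We answer both questions by comparing kernels in the positive semidefinite order. We place the cross-covariance inside an auxiliary block matrix that evolves monotonically, and squeeze it using the diagonal blocks.

\textbf{Contributions:}
\begin{itemize}
\item We prove global convergence for general nonlinear layers, without any normalization of the inputs or the layer (Theorem~\ref{thm:main}). The limiting self-covariances may be different, unstable or singular.
\item We give the matrix form of the four cases, an exponential rate away from criticality, and the optimal worst-case rate $\ell^{-1/2^{m-1}}$ (Theorem~\ref{thm:rates}).
\item In the setting of \citet{jh}, we replace the rates of cases 1 and 4 by the optimal rate $\kappa'(\rho^*)^\ell$, with explicit constants (Theorem~\ref{thm:scalar}).
\end{itemize}

\section{Related works}
The scalar kernel map and its Hermite expansion appear in \citet{daniely}. \citet{liang} identified it with the generating function of a Galton--Watson process, so that $\rho^*$ is an extinction probability. Centered activations are treated by \citet{joudaki23} and \citet{dunbar}, and general ones by \citet{jh}, which is the closest work to ours.

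When the variance also evolves, \citet{poole} and \citet{schoenholz} study the recursion near its fixed points. \citet{hayou} prove convergence for certain activations and ranges of weight and bias variances. More recently, \citet{combette} analyze fixed points and their basins for a class of bounded differentiable activations that includes $\tanh$ and $\sin$. Matrix-valued recursions are studied by linearization in \citet{xiao} for convolutions and in \citet{yangbn} for batch normalization. We know of no earlier global convergence theorem for general layers that mix positions.

Several of our tools are classical. Monotone concave maps on cones go back to \citet{kras}; see \citet{lemmens}. The difficulty here is that the maps vary with depth and the relevant fixed point may lie on the boundary of the cone. Lemma~\ref{lem:order} is a Gaussian instance of nonlinear complete positivity \citep{ando}. When the kernel map preserves diagonal matrices, it acts on them as the generating function of a multitype branching process. The exponent $2^{1-m}$ is known in that commutative setting from \citet{foster}, and our lower bound adapts their decomposable critical processes. The new part is the matching upper bound for general matrix kernels, where off-diagonal blocks must be controlled.

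\section{Preliminaries}
We write $\preceq$ for the positive semidefinite order, $\|\cdot\|$ for the operator norm, $\ran$ for the range and $\sr$ for the spectral radius. A symmetric matrix is \emph{supported on} a subspace $V$ if its range lies in $V$, and $\Pi_V$ is the orthogonal projection onto $V$. Powers of maps denote iteration. For an $m\times s$ random matrix, $X\sim\N(0,\Sigma)$ means that its columns are independent with this law.

A \emph{layer} is a measurable map $\Phi:\R^{m\times s}\times\R^p\to\R^m$ with $|\Phi(z,\xi)|\le ce^{c(|z|+|\xi|)}$ for some $c$. It is \emph{regular} if it is locally Lipschitz and its gradient obeys a bound of the same form. An input $x$ has representations $h^\ell(x)\in\R^{m\times d}$, with $m$ positions and $d$ channels. Starting from $h^0(x)=x$, channel $i$ is updated by
\[
h_i^{\ell+1}(x)=\Phi\Big(\tfrac1{\sqrt d}\,h^\ell(x)W_i^\ell,\ \xi_i^\ell\Big),
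\qquad W_i^\ell\in\R^{d\times s},\quad \xi_i^\ell\in\R^p,
\]
where all entries of the $W_i^\ell$ and $\xi_i^\ell$ are independent standard Gaussians. Thus a layer has $s$ weight matrices and $p$ biases per channel. An MLP is the case $m=s=p=1$ and $\Phi(z,\xi)=\phi(\sigma_wz+\sigma_b\xi)$, with $\sigma_w>0$ and $\sigma_b\ge 0$.

The kernel of two inputs $x,y$ is
\begin{equation}\label{eq:K}
K_\ell=\begin{pmatrix}\Sigma_\ell&C_\ell\\ C_\ell^\top&\Sigma'_\ell\end{pmatrix}
=\frac1d\begin{pmatrix}h^\ell(x)\\ h^\ell(y)\end{pmatrix}\begin{pmatrix}h^\ell(x)\\ h^\ell(y)\end{pmatrix}^{\!\top}.
\end{equation}
We call $\Sigma_\ell,\Sigma'_\ell$ the self-covariances and $C_\ell$ the cross-covariance. We assume $K_0\succ0$. For $m=1$ this says that $x$ and $y$ are linearly independent, which is the usual condition $|\rho_0|<1$.

\begin{definition}\label{def:nonlinear}
A layer is \emph{nonlinear on a subspace} $H\subseteq\R^m$ if the following holds for every subspace $V\subseteq H$ and every $u\in V$. If $b\mapsto u^\top\Phi(a+b,\xi)$ is affine on $V^s$ for almost every $(a,\xi)\in H^s\times\R^p$, then it is constant on $V^s$ for almost every $(a,\xi)$. Functions that agree almost everywhere are identified.
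\end{definition}

An MLP layer is nonlinear on both subspaces of $\R$ as soon as $\phi$ is not affine. Section~\ref{sec:ext} checks the definition for other architectures.

\section{The mean-field regime}
\begin{definition}
For $K=\left(\begin{smallmatrix}\Sigma&C\\ C^\top&\Sigma'\end{smallmatrix}\right)\succeq0$, the \emph{kernel map} is
\[
\kappa_{\Sigma,\Sigma'}(C)=\E\Phi(X,\xi)\Phi(Y,\xi)^\top,
\qquad \begin{pmatrix}X\\Y\end{pmatrix}\sim\N(0,K),
\]
with $\xi\sim\N(0,I_p)$ independent of $(X,Y)$. We abbreviate $\kappa_\Sigma=\kappa_{\Sigma,\Sigma}$.
\end{definition}

\begin{lemma}\label{lem:cont}
The kernel map is continuous in $K$ on the set where $\Sigma,\Sigma'\succ0$. If $\Phi$ is continuous, it is continuous on the whole cone $K\succeq 0$.
\end{lemma}

Given layer $\ell$, the channels of layer $\ell+1$ are independent and identically distributed. Chebyshev's inequality and Lemma~\ref{lem:cont} therefore give the standard mean-field limit: as $d\to\infty$ with $K_0$ and the depth fixed, \eqref{eq:K} converges in probability to the solution of
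\begin{equation}\label{eq:rec}
\Sigma_{\ell+1}=\kappa_{\Sigma_\ell}(\Sigma_\ell),\qquad
\Sigma'_{\ell+1}=\kappa_{\Sigma'_\ell}(\Sigma'_\ell),\qquad
C_{\ell+1}=\kappa_{\Sigma_\ell,\Sigma'_\ell}(C_\ell),
\end{equation}
provided $\Phi$ is continuous or the self-covariances stay nonsingular. From now on $K_\ell$ denotes this deterministic sequence. The setting of \citet{jh} is $m=1$ and $\Sigma_\ell=\Sigma'_\ell=1$ for all $\ell$.

\section{Hermite expansion and the semidefinite order}
Two properties take the place of the nonnegative coefficients of the scalar theory. The first is monotonicity. The map $\kappa_{\Sigma,\Sigma'}$ need not be monotone, but it is one block of a monotone map. For
\[
M=\begin{pmatrix}P&C\\ C^\top&P'\end{pmatrix}\succeq0
\quad\text{with}\quad P\preceq\Sigma,\ P'\preceq\Sigma',
\qquad\text{put}\qquad
\cM_{\Sigma,\Sigma'}(M)=\begin{pmatrix}\kappa_\Sigma(P)&\kappa_{\Sigma,\Sigma'}(C)\\ \kappa_{\Sigma,\Sigma'}(C)^\top&\kappa_{\Sigma'}(P')\end{pmatrix}.
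\]

\begin{lemma}\label{lem:order}
If $0\preceq\tilde M\preceq M$, then $0\preceq\cM_{\Sigma,\Sigma'}(\tilde M)\preceq\cM_{\Sigma,\Sigma'}(M)$. In particular, $\kappa_\Sigma$ is nonnegative and monotone on $\{0\preceq P\preceq\Sigma\}$.
\end{lemma}

The second is concavity of the \emph{gap map}
\[
F_\Sigma(D)=\kappa_\Sigma(\Sigma)-\kappa_\Sigma(\Sigma-D),\qquad 0\preceq D\preceq\Sigma,
\]
which is monotone by Lemma~\ref{lem:order}. Take independent $A\sim\N(0,\Sigma-D)$ and $B\sim\N(0,D)$. For fixed $(A,\xi)$, expand $\Phi(A+B,\xi)=\sum_{k\ge0}\Phi_k$ in Hermite polynomials of $B$, where $\Phi_k$ collects the terms of degree $k$. Let $G_k=\E\Phi_k\Phi_k^\top\succeq0$.

\begin{lemma}\label{lem:hermite}
For $t\in[0,1]$ we have $F_\Sigma(tD)=\sum_{k\ge1}\big(1-(1-t)^k\big)G_k$. Hence $t\mapsto F_\Sigma(tD)$ is concave, and $F_\Sigma(tD)\succeq tF_\Sigma(D)$.
\end{lemma}

\section{Convergence of the kernel with general layers}
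Our main result says that the diagonal blocks of the kernel determine its limit.

\begin{theorem}\label{thm:main}
Let $K_0\succ0$, and suppose that $\Sigma_\ell\to\Sigma$ and $\Sigma'_\ell\to\Sigma'$. Assume that $\Phi$ is nonlinear on $\ran\Sigma$ and on $\ran\Sigma'$, and that either $\Phi$ is continuous or $\Sigma,\Sigma'\succ0$. Then
\[
\lim_{\ell\to\infty}C_\ell=C^*:=\lim_{n\to\infty}\kappa_{\Sigma,\Sigma'}^{\,n}(0).
\]
The matrix $C^*$ is a fixed point of $\kappa_{\Sigma,\Sigma'}$, and every other fixed point $C$ makes $\left(\begin{smallmatrix}\Sigma&C\\ C^\top&\Sigma'\end{smallmatrix}\right)$ singular. If $\Sigma=\Sigma'$, then $C^*$ is the smallest positive semidefinite fixed point.
\end{theorem}

For an MLP the hypothesis on the self-covariances reduces to boundedness.

\begin{corollary}\label{cor:mlp}
Consider an MLP whose activation is continuous, not affine and of at most exponential growth, with any $\sigma_w>0$ and $\sigma_b\ge0$. For any finite set of pairwise linearly independent inputs, the mean-field Gram matrix converges as $\ell\to\infty$ if and only if it is bounded. Each off-diagonal limit depends only on the two corresponding diagonal limits. Boundedness holds for all inputs if $\limsup_{|t|\to\infty}|\phi(t)/t|<1/\sigma_w$.
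\end{corollary}

We turn to rates. For a regular layer let $J_j(z,\xi)\in\R^{m\times m}$ be the Jacobian of $\Phi$ with respect to column $j$ of $z$. By the formula of \citet{price}, the derivative of the kernel map at $C$ is the linear map
\begin{equation}\label{eq:price}
\kappa'_{\Sigma,\Sigma'}(C)[Z]=\sum_{j=1}^s\E J_j(X,\xi)\,Z\,J_j(Y,\xi)^\top .
\end{equation}

\begin{theorem}\label{thm:rates}
In Theorem~\ref{thm:main}, let $\Phi$ be regular and $\Sigma,\Sigma'\succ0$. Put
\[
\lambda=\sr\kappa'_{\Sigma,\Sigma'}(C^*),\qquad
\delta_\ell=\|\Sigma_\ell-\Sigma\|+\|\Sigma'_\ell-\Sigma'\|,\qquad
\mu=\limsup_{\ell\to\infty}\delta_\ell^{1/\ell}.
\]
\begin{enumerate}
\item We have $\lambda\le1$ and $\limsup_\ell\|C_\ell-C^*\|^{1/\ell}\le\max\{\lambda,\mu\}$.
\item If $\mu<1$, then $\|C_\ell-C^*\|=O\big(\ell^{-1/2^{m-1}}\big)$. For every $m$ there are a regular nonlinear layer and inputs with $\Sigma_\ell=\Sigma'_\ell=I$ for which $\|C_\ell-C^*\|\ge(\ell+1)^{-1/2^{m-1}}$ at every depth.
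\item Let $\Sigma=\Sigma'$ and $\chi=\sr\kappa'_\Sigma(\Sigma)$. Then $C^*=0$ if and only if $\kappa_\Sigma(0)=0$, and $C^*=\Sigma$ if and only if $\chi\le1$. If $C^*\prec\Sigma$, then $\lambda<1$.
\end{enumerate}
\end{theorem}

In the scalar normalized setting the exponential rate can be made explicit. Here $\phi$ only needs to be square integrable, and $\kappa(\rho)=\sum_kc_k^2\rho^k$, where the $c_k$ are its Hermite coefficients.

\begin{theorem}\label{thm:scalar}
Let $\phi$ be non-affine with $\kappa(1)=1$, and suppose that the smallest fixed point $\rho^*$ of $\kappa$ in $[0,1]$ is less than $1$. Put $\lambda=\kappa'(\rho^*)$. Then $\lambda<1$, and for all $\rho_0\in(-1,1)$ and $\ell\ge0$,
\[
|\rho_\ell-\rho^*|\le|\rho_0-\rho^*|\,\max\Big\{1,\frac{1-\rho^*}{1-|\rho_0|}\Big\}^{\beta}\,\alpha^\ell .
\]
This holds with $(\alpha,\beta)=(\lambda,1/\lambda)$ if $\lambda>0$, and always with $(\alpha,\beta)=(1/(2-\lambda),1)$. If $\rho_0\ge\rho^*$, then also $\rho_\ell-\rho^*\ge(\rho_0-\rho^*)\lambda^\ell$.
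\end{theorem}

\paragraph{Implications.}
Theorem~\ref{thm:main} separates what a deep network forgets from what it may keep. It may keep the limiting self-covariance of each input, since \eqref{eq:rec} can have several fixed points. Given those limits, nothing about the initial similarity survives. The three biases of \citet{jh} reappear in part 3 of Theorem~\ref{thm:rates} as $C^*=0$, $C^*=\Sigma$ and the intermediate case.

Two features of the scalar theory do not persist. With unequal norms the attracting fixed point can be negative (Appendix~\ref{sec:examples}). With several positions the critical rate $1/\ell$ is no longer the worst case: each additional position can halve the exponent, and nothing slower occurs under the hypotheses of part 2.

Theorem~\ref{thm:scalar} covers cases 1 and 4 of \citet{jh}. In case 1 their rate is $1/(2-\lambda)$, which is strictly larger than $\lambda$. In case 4 the bound stated in their October 2024 version is false (Appendix~\ref{sec:examples}), and Theorem~\ref{thm:scalar} replaces it. The asymptotic rate $\lambda$ is classical for branching processes \citep{athreya}; the theorem supplies a bound valid at every depth and for both signs of $\rho_0$.

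\section{Extension to residual connections, convolution, attention and normalization}\label{sec:ext}
To apply Theorem~\ref{thm:main} to an architecture, we check Definition~\ref{def:nonlinear}.

\begin{proposition}\label{prop:arch}
A bounded layer is nonlinear on every subspace. Next, let $z_j$ be one column of $z$, and let
\[
\Phi=\Psi+\phi(\sigma z_j+\Theta),\qquad \sigma>0,
\]
where $\Psi,\Theta$ are continuous and do not depend on $z_j$, and the continuous function $\phi$ acts coordinatewise. If $\phi$ is not a polynomial of degree at most two, then $\Phi$ is nonlinear on $\R^m$. If $\phi$ is bounded and strictly increasing, then $\Phi$ is nonlinear on every subspace.
\end{proposition}

\paragraph{Implications.}
The second form includes the residual layer $\sqrt{1-r^2}\,\phi(z_1)+rz_2$ of \citet{jh}, and the circular convolution $\Phi_a=\phi(s^{-1/2}\sum_{j=0}^{s-1}z_{a+j,j})$. The term $\Psi$ can be self-attention, $\operatorname{softmax}(z_Qz_K^\top)z_V$, with one head of fixed dimension per channel. This gives a block with parallel attention and feedforward branches.

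Batch normalization with batch size $b$ and a continuous activation is a bounded layer. In centered coordinates it is $\Phi(z)=\Pi\,\phi(\sqrt b\,z/|z|)$ on the space $\mathbf 1^\perp\subset\R^b$, where $\Pi$ projects onto that space. \citet{yangbn} assume that the covariance within a batch converges to the permutation-symmetric fixed point, which in these coordinates is a multiple of the identity. Suppose this holds for two batches, with a positive multiple. Symmetry gives $\E\Phi=0$, so $C^*=0$. The centered cross-batch covariance therefore vanishes from every start with $K_0\succ0$.

\section{Discussion}
Global attraction of the kernel does not depend on normalization or on the activation being scalar. It follows from monotonicity and concavity of Gaussian covariance maps.

Some limitations remain. All results concern infinite width. For $m\ge2$, convergence of the self-covariances is a hypothesis, and it can fail: the layer $(z_1,z_2)\mapsto(|z_2|,|z_1|)$ swaps the two variances forever. We study inner products, so if a norm tends to zero we make no claim about the cosine similarity, which can retain information \citep{combette}. Finally, it would be useful to know whether common architectures realize the slow rates of Theorem~\ref{thm:rates}.

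\appendix
\section{Supplementary theorems and proofs}

\subsection{Basic properties of the kernel map}
\begin{proof}[Proof of Lemma~\ref{lem:cont}]
For continuous $\Phi$, write $(X,Y)$ as $K^{1/2}$ times a standard Gaussian matrix and use dominated convergence. For general $\Phi$, let $\Sigma,\Sigma'$ range over a compact set of positive definite matrices. The densities of $(X,\xi)$ and $(Y,\xi)$ are then bounded by a constant times one fixed Gaussian density. Approximate $\Phi$ in $L^2$ of that density by bounded continuous maps. By Cauchy--Schwarz their kernel maps converge uniformly.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Take independent $(A,A')\sim\N(0,M)$, $B\sim\N(0,\Sigma-P)$ and $B'\sim\N(0,\Sigma'-P')$. Define
\[
g_M=\E\Big[\begin{pmatrix}\Phi(A+B,\xi)\\ \Phi(A'+B',\xi)\end{pmatrix}\,\Big|\,A,A',\xi\Big].
\]
Computing each block gives $\cM_{\Sigma,\Sigma'}(M)=\E g_Mg_M^\top\succeq0$. Now write $(A,A')$ as the sum of $(\tilde A,\tilde A')\sim\N(0,\tilde M)$ and an independent Gaussian with covariance $M-\tilde M$. Then $\E[g_M\mid\tilde A,\tilde A',\xi]=g_{\tilde M}$, and Jensen's inequality gives the comparison. The last assertion follows by taking block-diagonal matrices.
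\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hermite}]
Let $B'$ be a copy of $B$, jointly Gaussian with it, with cross-covariance $(1-t)D$. Then $A+B$ and $A+B'$ have covariance $\Sigma$ and cross-covariance $\Sigma-tD$. By Mehler's formula, conditionally on $(A,\xi)$, Hermite terms of different degrees are uncorrelated, and those of degree $k$ acquire the factor $(1-t)^k$. Hence $\kappa_\Sigma(\Sigma-tD)=\sum_k(1-t)^kG_k$. Subtract this from its value at $t=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Write $\cM_\ell=\cM_{\Sigma_\ell,\Sigma'_\ell}$, $\cM=\cM_{\Sigma,\Sigma'}$, $F=F_\Sigma$, and
\[
F_{a,b}=F_{\Sigma_{b-1}}\circ\dots\circ F_{\Sigma_a}.
\]
By Lemma~\ref{lem:order}, $\cM_\ell$ maps its domain into that of $\cM_{\ell+1}$. Each $F_{a,b}$ is monotone and satisfies $F_{a,b}(tD)\succeq tF_{a,b}(D)$ for $t\in[0,1]$.

By Lemma~\ref{lem:cont}, $\kappa_\Sigma(\Sigma)=\Sigma$ and $\kappa_{\Sigma'}(\Sigma')=\Sigma'$. The same lemma shows that, for fixed $n$,
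\begin{equation}\label{eq:shadow}
\ell_i\to\infty,\quad 0\preceq E_i\preceq\Sigma_{\ell_i},\quad E_i\to E
\quad\Longrightarrow\quad F_{\ell_i,\ell_i+n}(E_i)\to F^n(E),
\end{equation}
and likewise for the maps $\cM_\ell$. The sequence $\cM^n(0)$ is increasing and bounded, so it converges to a fixed point
\[
M^*=\begin{pmatrix}Q&C^*\\ C^{*\top}&Q'\end{pmatrix}.
\]
This proves that the limit defining $C^*$ exists. Put $S=\Sigma-Q$ and $V=\ran S$. Then $F(S)=S$ and $F^n(\Sigma)\downarrow S$.

\begin{lemma}\label{lem:ray}
There is $\epsilon\in(0,1)$ such that, for $t\in[0,1]$,
\[
F(tS)\succeq\min\{(1+\epsilon)t,\ 1-(1-\epsilon)(1-t)\}\,S .
\]
In particular, $F^n(S/4)\to S$ exponentially fast.
\end{lemma}
\begin{proof}
Let $0\ne u\in V$ and $g(t)=u^\top F(tS)u$. This function is concave, with $g(0)=0$ and $g(1)=u^\top Su>0$. Suppose $g(1/2)=g(1)/2$, so that $g$ is linear. Lemma~\ref{lem:hermite} with $D=S/2$ then gives $u^\top G_ku=0$ for $k\ge2$ and $u^\top G_1u>0$. In that lemma, $A$ has a positive density on $(\ran\Sigma)^s$ and $B$ has one on $V^s$. So $u^\top\Phi$ is affine along $V^s$ without being constant along it, contrary to Definition~\ref{def:nonlinear}.

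Thus $F(S/2)-S/2$ is positive definite on $V$. It is supported on $V$ because $0\preceq F(S/2)\preceq S$. Hence $F(S/2)\succeq\frac{1+\epsilon}2S$ for some $\epsilon\in(0,1)$, and concavity on $[0,\frac12]$ and $[\frac12,1]$ gives the inequality. Iterating it and using $F^n(S/4)\preceq S$ gives the last claim.
\end{proof}

Lemma~\ref{lem:ray} concerns the limiting map and a single ray. The next lemma transfers it to the varying maps, whose iterates need not be supported on $V$.

\begin{lemma}\label{lem:gap}
Let $0\prec D_0\preceq\Sigma_0$ and $D_\ell=F_{0,\ell}(D_0)$. Then $D_\ell\to S$. If $\Sigma\succ0$, then also $D_\ell\succeq S/4$ for all large $\ell$.
\end{lemma}
\begin{proof}
For fixed $k$ put $\bar D_\ell^k=F_{\ell-k,\ell}(\Sigma_{\ell-k})$. Then $D_\ell\preceq\bar D_\ell^k$, and $\bar D_\ell^k\to F^k(\Sigma)$ by \eqref{eq:shadow}. Letting $k\to\infty$ shows that every limit point of $D_\ell$ is at most $S$. This settles the case $S=0$, so assume $S\ne0$.

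\emph{Step 1: ranges.} For any $0\preceq D\preceq\Gamma$,
\[
F_\Gamma(D)=\tfrac12\,\E\,\zeta\zeta^\top,\qquad \zeta=\Phi(A+B,\xi)-\Phi(A-B,\xi),
\]
with independent $A\sim\N(0,\Gamma-D/2)$ and $B\sim\N(0,D/2)$. The law of $(A,B)$ is equivalent to Lebesgue measure on $(\ran\Gamma)^s\times(\ran D)^s$. Therefore
\[
\big(\ran\kappa_\Gamma(\Gamma),\ \ran F_\Gamma(D)\big)=\cR(\ran\Gamma,\ \ran D)
\]
for a map $\cR$ on pairs of subspaces.

If $\Phi$ is continuous, these ranges are the spans of the values of $\Phi$ and of $\zeta$, so $\cR$ is monotone under inclusion. If $\Sigma\succ0$, then $\kappa_\Sigma(\Sigma)=\Sigma$ shows that $\cR$ preserves pairs whose first member is $\R^m$. On those pairs it is monotone because $F$ is. In either case
\[
(\ran\Sigma_\ell,\ran D_\ell)=\cR^\ell(\R^m,\R^m)
\]
is decreasing, hence constant for $\ell\ge2m$. The pair $(\ran\Sigma_\ell,\ran\bar D_\ell^k)$ is also a value of $\cR^k$, so it is contained in $\cR^k(\R^m,\R^m)$. We conclude that
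\begin{equation}\label{eq:range}
\ran\bar D_\ell^k\subseteq\ran D_\ell\qquad\text{for }\ell\ge k\ge2m .
\end{equation}

\emph{Step 2: robust expansion.} Write $\Pi=\Pi_V$, and fix $n\ge1$ with $F^n(S/4)\succeq\frac34S$. We claim that there is $\eta>0$ such that, for all large $\ell$,
\begin{equation}\label{eq:expand}
0\preceq E\preceq\Sigma_\ell,\quad E\preceq S+\eta I,\quad \Pi E\Pi\succeq S/4
\quad\Longrightarrow\quad \Pi F_{\ell,\ell+n}(E)\Pi\succeq S/2 .
\end{equation}
Otherwise there are counterexamples $E_i\to E$ with $\eta_i\to0$ and $\ell_i\to\infty$. The limit satisfies $0\preceq E\preceq S$, so $E=\Pi E\Pi\succeq S/4$. By \eqref{eq:shadow}, $F_{\ell_i,\ell_i+n}(E_i)\to F^n(E)\succeq\frac34S$. Since $S$ is positive definite on $V$, this is a contradiction.

\emph{Step 3: doubling.} Fix $k\ge2m$ with $F^k(\Sigma)\preceq S+\frac\eta2I$. Choose $N\ge k$ so that for $\ell\ge N$ we have \eqref{eq:expand}, $\bar D_\ell^k\preceq S+\eta I$ and $\Pi\bar D_\ell^k\Pi\succeq S/4$. Define
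\[
\ell_j=N+jn,\qquad E_0=\bar D_N^k,\qquad E_{j+1}=\tfrac12F_{\ell_j,\ell_{j+1}}(E_j).
\]
Monotonicity gives $E_j\preceq F_{N-k,\ell_j}(\Sigma_{N-k})\preceq\bar D^k_{\ell_j}$. So \eqref{eq:expand} applies inductively, and $\Pi E_j\Pi\succeq S/4$ for all $j$.

By \eqref{eq:range}, $D_N\succeq tE_0$ for some $t\in(0,1]$. If $D_{\ell_j}\succeq\tau E_j$ with $\tau\le1$, then $D_{\ell_{j+1}}\succeq2\tau E_{j+1}$. Thus $D_{\ell_j}\succeq E_j$ for all large $j$. Every limit point $E$ of $(D_{\ell_j})$ is at most $S$, and so satisfies $E=\Pi E\Pi\succeq S/4$.

Now let $D$ be a limit point of the whole sequence, and fix $i_0$. Along a subsequence converging to $D$, write $\ell=\ell_j+i$ with $i_0\le i<i_0+n$. Refine it so that $i$ is constant and $D_{\ell_j}$ converges. Then \eqref{eq:shadow} gives $D\succeq F^i(S/4)$. Letting $i_0\to\infty$ yields $D\succeq S$, so $D_\ell\to S$.

\emph{Step 4: the case $\Sigma\succ0$.} Since $F(S)=S$, the map $\cR$ fixes $(\R^m,V)$. Hence $\ran D_\ell\supseteq V$ for all $\ell$. For large $\ell$ the matrix $F_{\ell,\ell+n}(S/4)$ is defined, is supported on $V$, and is close to $F^n(S/4)$, so it is at least $S/2$. Choose $t\in(0,1]$ with $D_\ell\succeq tS/4$ for $n$ consecutive large values of $\ell$. Doubling as in Step 3 gives $D_\ell\succeq S/4$ for all large $\ell$.
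\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $K_0\succ0$, there is $r\in(0,1)$ with
\[
M_0=\begin{pmatrix}r\Sigma_0&C_0\\ C_0^\top&r\Sigma'_0\end{pmatrix}\succeq0 .
\]
Let $M_{\ell+1}=\cM_\ell(M_\ell)$. The off-diagonal block of $M_\ell$ is $C_\ell$. Its first diagonal block is $\Sigma_\ell-D_\ell$, where $D_0=(1-r)\Sigma_0$, and this tends to $Q$ by Lemma~\ref{lem:gap}. In the same way the second diagonal block tends to $Q'$. For each $n$, monotonicity gives
\begin{equation}\label{eq:lower}
M_\ell\succeq\cM_{\ell-1}\circ\dots\circ\cM_{\ell-n}(0),
\end{equation}
and the right side tends to $\cM^n(0)$ as $\ell\to\infty$. So any limit point $M$ of the bounded sequence $M_\ell$ satisfies $M\succeq M^*$. The matrix $M-M^*$ is positive semidefinite with zero diagonal blocks, hence zero. This proves $C_\ell\to C^*$.

A fixed point with a nonsingular block matrix gives a constant sequence $K_\ell$, so it equals $C^*$. If $\Sigma=\Sigma'$, then $C^*=Q$, and by monotonicity every positive semidefinite fixed point dominates all $\kappa_\Sigma^n(0)$.
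\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mlp}]
By Theorem~\ref{thm:main}, it suffices to show that a bounded orbit of $v(q)=\kappa_q(q)$ converges. This step is elementary, and we claim no novelty for it. We use the theorem of \citet{coppel}: if a continuous self-map of a compact interval has no point of least period two, then all its orbits converge.

The function
\[
\sqrt q\,v(q)=(2\pi)^{-1/2}\int\E\phi(\sigma_wz+\sigma_b\xi)^2\,e^{-z^2/(2q)}\,dz
\]
is nondecreasing and is positive for $q>0$. Let the orbit lie in $[0,b]$, and put $\tilde v=\min\{v,b\}$, which has the same orbit. Suppose $\tilde v$ swaps two points $q<q'$. Then $q=\tilde v(q')>0$. Since $\sqrt q\,\tilde v(q)$ is nondecreasing, $\sqrt q\,q'\le\sqrt{q'}\,q$, which is impossible. So Coppel's theorem applies. Finally, the growth condition gives $v(q)\le c+\theta q$ with $\theta<1$, so every orbit is bounded.
\end{proof}

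\subsection{Proof of Theorem~\ref{thm:rates}}
We first record four facts about regular layers with nonsingular self-covariances.
\begin{enumerate}
\item[(a)] The map \eqref{eq:price} is continuous in $C$, including where $K$ is singular, and its integral along a segment gives the increment of the kernel map. Continuity is Lemma~\ref{lem:cont} applied to the $J_j$. The integral identity is Price's formula for smooth layers, and extends by approximation in the Gaussian Sobolev norm.
\item[(b)] The kernel map is Lipschitz in $(\Sigma,\Sigma',C)$ when $\Sigma,\Sigma'$ range over a compact set of positive definite matrices. Indeed, it equals $\E\Phi(\Sigma^{1/2}X,\xi)\Phi(\Sigma'^{1/2}Y,\xi)^\top$ for standard $X,Y$ with cross-covariance $R=\Sigma^{-1/2}C\Sigma'^{-1/2}$. This is Lipschitz in the square roots by the gradient bound, and in $R$ by (a).
\item[(c)] For $Z\succeq0$, the map $P\mapsto\kappa'_\Sigma(P)[Z]$ is nonnegative and monotone on $\{0\preceq P\preceq\Sigma\}$. It is the sum of the kernel maps of the columns of the $J_jZ^{1/2}$, so Lemma~\ref{lem:order} applies.
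\item[(d)] Let $T(Z)=\sum_j\E A_jZB_j^\top$ for square-integrable random matrices $A_j,B_j$. Define $T_A$ and $T_B$ by using $A_j$, respectively $B_j$, on both sides. Writing $T^n$ with independent copies and applying Cauchy--Schwarz gives $\|T^n(Z)\|^2\le\|Z\|^2\|T_A^n(I)\|\|T_B^n(I)\|$. Hence $\sr(T_A)=\lim_n\|T_A^n(I)\|^{1/n}$ and $\sr(T)^2\le\sr(T_A)\sr(T_B)$.
\end{enumerate}
We also use the Perron--Frobenius theorem for matrices \citep{evans,lemmens}: a linear map that preserves the positive semidefinite cone has an eigenvector in that cone whose eigenvalue is its spectral radius.

The main estimate concerns a layer that collapses all inputs. It needs no nonlinearity assumption.

\begin{proposition}\label{prop:critical}
Let $\Phi$ be regular with $\kappa_I(I)=I$. Write $\kappa=\kappa_I$, $F=F_I$ and $\cL=\kappa'(I)$, and suppose that $E_n:=F^n(I)\to0$. Then $\sr\cL\le1$ and $\|E_n\|=O(n^{-\gamma})$, where $\gamma=2^{1-m}$.
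\end{proposition}
\begin{proof}
By (a) and (c),
\begin{equation}\label{eq:int}
F(Z)=\int_0^1\kappa'(I-tZ)[Z]\,dt\preceq\cL(Z),\qquad 0\preceq Z\preceq I .
\end{equation}
Let $Z\succeq0$ be an eigenvector of $\cL$ with eigenvalue $\sr\cL$. By \eqref{eq:int}, $F(tZ)$ is supported on $\ran Z$, and $F(tZ)/t\to(\sr\cL)Z$ as $t\to0$. If $\sr\cL>1$, then $F(tZ)\succeq tZ$ for some small $t>0$. This gives $E_n\succeq tZ$ for all $n$, a contradiction.

We prove the rate by induction on $m$. Call a subspace $V$ \emph{invariant} if $J_jV\subseteq V$ almost everywhere for all $j$. In this proof $V$ denotes a minimal nonzero invariant subspace, $U=V^\perp$, and superscripts denote blocks. By \eqref{eq:int}, $F$ preserves the set $\{0\preceq Z\preceq\Pi_V\}$. If $U=0$, which includes the case $m=1$, Steps 1 and 2 are empty.

\emph{Step 1: the $UU$ block.} The derivative of $\Pi_U\Phi$ along $V^s$ vanishes, so $\Pi_U\Phi$ depends only on $(\Pi_Uz,\xi)$. It is a regular layer on $U$ whose gap iterates are the $E_n^{UU}$. By induction $\|E_n^{UU}\|=O(n^{-2\gamma})$, and the corresponding derivative $\cL_U$ has $\sr\cL_U\le1$.

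\emph{Step 2: the $VU$ block.} Positivity alone would bound this block by the geometric mean of the diagonal blocks, which is too weak. We show that it is as small as the $UU$ block. Since $J_j^{UV}=0$, equations \eqref{eq:price} and \eqref{eq:int} and Lemma~\ref{lem:cont} give
\begin{equation}\label{eq:off}
E_{n+1}^{VU}=T_n(E_n^{VU})+O(\|E_n^{UU}\|),
\qquad T_n\to T,\qquad T(Z)=\sum_j\E J_j^{VV}Z\,(J_j^{UU})^\top .
\end{equation}
In $T$ both Jacobians are evaluated at the same $(X,\xi)$. The second depends only on $(\Pi_UX,\xi)$, so we may replace the first by $\bar J_j=\E[J_j^{VV}\mid\Pi_UX,\xi]$. Put $\bar\cL(Z)=\sum_j\E\bar J_jZ\bar J_j^\top$.

For $0\preceq Z\preceq\Pi_V$ we have $\bar\cL(Z)=\kappa'(\Pi_U)[Z]$ and $I-tZ\succeq\Pi_U$. So (c) and \eqref{eq:int} give $\bar\cL(Z)\preceq F(Z)$. Hence $\bar\cL^n(\Pi_V)\preceq F^n(\Pi_V)\preceq E_n\to0$, and $\sr\bar\cL<1$. By (d), $\sr(T)^2\le\sr(\bar\cL)\sr(\cL_U)<1$. In a norm for which $T$ is a strict contraction, \eqref{eq:off} now yields $\|E_n^{VU}\|=O(n^{-2\gamma})$.

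\emph{Step 3: quadratic decay on $V$.} On matrices supported on $V$, the adjoint of $\cL$ is $\Omega\mapsto\sum_j\E(J_j^{VV})^\top\Omega J_j^{VV}$. It has an eigenvector $\Omega\succeq0$ with eigenvalue $\theta\in[0,1]$. If $y\in V$ and $\Omega y=0$, then $\Omega J_jy=0$ almost everywhere. So the kernel of $\Omega$ in $V$ is invariant, and by minimality $\Omega$ is positive definite on $V$. Let $\omega>0$ be its least eigenvalue there, and let $w(Z)=\tr(\Omega Z)$. For $0\preceq Z\preceq\Pi_V$ define
\[
\Delta(Z)=w(Z)-w(F(Z))=(1-\theta)w(Z)+w\big(\cL(Z)-F(Z)\big).
\]
By (a) and (c), $\cL-F$ is nonnegative and monotone, and so is $\Delta$. Lemma~\ref{lem:hermite} gives
\[
\cL(tZ)-F(tZ)=\sum_{k\ge1}\big(kt-1+(1-t)^k\big)G_k ,
\qquad kt-1+(1-t)^k=t\sum_{i=0}^{k-1}\big(1-(1-t)^i\big)\ge(k-1)t^2 .
\]
Therefore $\Delta(tZ)\ge t^2\Delta(Z)$ for $t\in[0,1]$.

Fix $\nu\ge1$ with $w(F^\nu(\Pi_V))\le\omega/2$. If $\|Z\|=1$, then $w(Z)\ge\omega$. Using $F^i(tZ)\succeq tF^i(Z)$, we obtain
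\[
w(tZ)-w(F^\nu(tZ))=\sum_{i<\nu}\Delta(F^i(tZ))\ge t^2\sum_{i<\nu}\Delta(F^i(Z))
=t^2\big(w(Z)-w(F^\nu(Z))\big)\ge\frac{\omega t^2}2 .
\]
So there is $c>0$ with $w(F^\nu(Z))\le w(Z)-c\,w(Z)^2$ for all $0\preceq Z\preceq\Pi_V$.

\emph{Step 4: the $VV$ block.} The sequence $a_n=w(E_n^{VV})$ is nonincreasing. Since $F^\nu$ is Lipschitz, Steps 1--3 give
\[
a_{n+\nu}\le a_n-ca_n^2+c'n^{-2\gamma}.
\]
Put $b_i=a_{\nu i}$ and fix $N$. If $cb_i^2\le2c'(\nu N)^{-2\gamma}$ for some $i\in[N,2N)$, then $b_{2N}\le b_i=O(N^{-\gamma})$. Otherwise $b_{i+1}\le b_i-cb_i^2/2$ throughout this range. Then $1/b_{i+1}\ge1/b_i+c/2$, and $b_{2N}\le2/(cN)$. As $\gamma\le1$, in both cases $a_n=O(n^{-\gamma})$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
We return to the notation of the proof of Theorem~\ref{thm:main}, and put $\gamma=2^{1-m}$ and $\cL_x=\kappa'_\Sigma(Q)$.

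\emph{Reduction to Proposition~\ref{prop:critical}.} For $a\in(\ran Q)^s$ define $\tilde\Phi(a,\xi)=\E\Phi(a+B,\xi)$, where the expectation is over $B\sim\N(0,S)$. This layer is regular, and its kernel map satisfies $\tilde\kappa_Q(P)=\kappa_\Sigma(P)$ for $0\preceq P\preceq Q$. In particular $\tilde\kappa_Q(Q)=Q$, so $\tilde\Phi$ takes values in $\ran Q$. Also $\tilde\kappa_Q^n(0)\to Q$, and $\tilde\kappa'_Q(Q)$ agrees with $\cL_x$ on matrices supported on $\ran Q$. If $Q\ne0$, choose coordinates on $\ran Q$ in which $Q$ is the identity and apply Proposition~\ref{prop:critical}. This gives
\begin{equation}\label{eq:below}
\|Q-\kappa_\Sigma^n(0)\|=O(n^{-\gamma}),\qquad \limsup_n\|\cL_x^n(Q)\|^{1/n}\le1 ,
\end{equation}
which is trivial if $Q=0$. The derivatives of $t\mapsto F(tS)$ at $t=1$ and $t=0$ are $\cL_x(S)$ and $\kappa'_\Sigma(\Sigma)[S]$. The bound in Lemma~\ref{lem:ray} is an equality at both endpoints, so
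\begin{equation}\label{eq:slopes}
\cL_x(S)\preceq(1-\epsilon)S,\qquad \kappa'_\Sigma(\Sigma)[S]\succeq(1+\epsilon)S .
\end{equation}
Since $Q+S=\Sigma\succ0$, it follows from \eqref{eq:below}, \eqref{eq:slopes} and (d) that $\sr\cL_x\le1$. The same statements hold for the second input, with $\cL_y=\kappa'_{\Sigma'}(Q')$.

\emph{Part 1.} Use the variables $(A,A')\sim\N(0,M^*)$ from the proof of Lemma~\ref{lem:order}, and condition on $(A,A',\xi)$ in \eqref{eq:price}. This writes $\kappa'_{\Sigma,\Sigma'}(C^*)$ in the form (d), with $T_A=\cL_x$ and $T_B=\cL_y$. Hence $\lambda\le1$.

Next put $\hat C_\ell=\Sigma^{1/2}\Sigma_\ell^{-1/2}C_\ell\,\Sigma_\ell'^{-1/2}\Sigma'^{1/2}$. This matrix lies in the domain of $\kappa_{\Sigma,\Sigma'}$ and equals $C_\ell+O(\delta_\ell)$. By (a), (b) and Theorem~\ref{thm:main},
\[
C_{\ell+1}-C^*=\kappa_{\Sigma,\Sigma'}(\hat C_\ell)-C^*+O(\delta_\ell)
=\big(\kappa'_{\Sigma,\Sigma'}(C^*)+o(1)\big)[C_\ell-C^*]+O(\delta_\ell).
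\]
For every $\eta>0$ there is a norm in which the derivative has norm at most $\lambda+\eta$. The bound follows.

\emph{Part 2.} Let $n=\lfloor\eta\ell\rfloor$. Compare $n$ steps of the true maps, starting at layer $\ell-n$, with $n$ steps of the limiting map from the same matrix. By (b) the results differ by $O(n\Lambda^n\max_{j\ge\ell-n}\delta_j)$ for a constant $\Lambda$. Since $\mu<1$, this is exponentially small in $\ell$ once $\eta>0$ is fixed small enough.

Apply this first to \eqref{eq:lower}. The matrix $M^*-\cM^n(0)$ is positive semidefinite, and its diagonal blocks are $O(n^{-\gamma})$ by \eqref{eq:below}. Therefore
\[
M_\ell-M^*\succeq-O(\ell^{-\gamma})I .
\]
Apply it next to $D_\ell\succeq F_{\ell-n,\ell}(S/4)$, which holds for large $\ell$ by Lemma~\ref{lem:gap}. With Lemma~\ref{lem:ray} we get $D_\ell\succeq S-O(e^{-c\ell})I$ for some $c>0$, and likewise for the second input. Hence $\tr(M_\ell-M^*)\le O(e^{-c\ell})$. Together, these two bounds place all eigenvalues of $M_\ell-M^*$ within $O(\ell^{-\gamma})$ of zero. The lower bound is proved in Appendix~\ref{sec:examples}.

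\emph{Part 3.} Here $C^*=Q$, and the first equivalence is immediate from its definition. If $S=0$, then $\chi=\lambda\le1$. If $S\ne0$, then $\chi\ge1+\epsilon$ by \eqref{eq:slopes}. If $S\succ0$, then \eqref{eq:slopes} and (d) give $\lambda\le1-\epsilon$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:scalar} and Proposition~\ref{prop:arch}}
\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
We use the Harris--Sevastyanov transformation \citep{athreya},
\[
g(u)=\frac{\kappa(\rho^*+(1-\rho^*)u)-\rho^*}{1-\rho^*}.
\]
This power series has nonnegative coefficients, with $g(0)=0$, $g(1)=1$ and $g'(0)=\lambda$. It is not linear, so $\lambda<1$. For $u\in[0,1)$ and $y=(1-\lambda)u$, it follows that
\[
\lambda u\le g(u)\le u(\lambda+y),\qquad 1-g(u)\ge(1-u)(1+y).
\]
The first inequality gives the lower bound of the theorem.

Both pairs $(\alpha,\beta)$ satisfy $\lambda+y\le\alpha(1+y)^\beta$. For $(\lambda,1/\lambda)$ this is Bernoulli's inequality, and for $(1/(2-\lambda),1)$ it is equivalent to $y\le1-\lambda$. So $u/(1-u)^\beta$ contracts by the factor $\alpha$ at each step; for $\beta=1$ this is the potential of \citet{joudaki23}. Consequently
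\[
\frac{\kappa^\ell(r)-\rho^*}{r-\rho^*}\le\Big(\frac{1-\rho^*}{1-r}\Big)^\beta\alpha^\ell,\qquad r\in[\rho^*,1),
\]
where the quotient at $r=\rho^*$ is read as the derivative $\lambda^\ell$. For general $\rho_0\ne\rho^*$, take $r=\max\{|\rho_0|,\rho^*\}$ and write $\kappa^\ell(\rho)=\sum_kp_k\rho^k$ with $p_k\ge0$. Then
\[
\Big|\frac{\rho_\ell-\rho^*}{\rho_0-\rho^*}\Big|
=\Big|\sum_kp_k\sum_{i<k}\rho_0^i(\rho^*)^{k-1-i}\Big|
\le\sum_kp_k\sum_{i<k}r^i(\rho^*)^{k-1-i}=\frac{\kappa^\ell(r)-\rho^*}{r-\rho^*}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:arch}]
A bounded affine function is constant, which proves the first claim. For the others, suppose the premise of Definition~\ref{def:nonlinear} holds with $u\ne0$. By continuity it holds for all $(a,\xi)$. Moving column $j$ in the direction $u$ shows that $t\mapsto\sum_iu_i\phi(y_i+tu_i)$ is affine for every attainable value $y$ of $\sigma z_j+\Theta$.

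If $\phi$ is bounded and strictly increasing, then so is this function of $t$, a contradiction. If $H=\R^m$, every $y$ is attainable. Take second differences in $t$ and vary one coordinate $y_i$ with $u_i\ne0$. This shows that each second difference of $\phi$ is constant. All its third differences then vanish, so the continuous function $\phi$ is a polynomial of degree at most two.
\end{proof}

\section{Sharpness of the global convergence theorem}\label{sec:examples}

\paragraph{The slowest layer.}
Let $s=1$ and $p=m$. With the convention $z_0=1$, define
\[
\Phi_a(z,\xi)=\frac{\xi_a}{\sqrt2}\Big(z_{a-1}+\frac{z_a^2-1}{\sqrt2}\Big),\qquad a=1,\dots,m .
\]
This layer is regular. It is nonlinear on $\R^m$, because the second derivative of $u^\top\Phi$ in the direction $u\ne0$ is $\sum_au_a^3\xi_a$, which is almost surely nonzero. We have $\kappa_I(I)=I$, and $\kappa_I$ maps $\diag(r_a)$ to $\diag((r_{a-1}+r_a^2)/2)$, where $r_0=1$.

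Start from $K_0=I$ and write $C_\ell=I-\diag(e_a(\ell))$, with $e_0=0$. Then
\[
e_a(\ell+1)=e_a(\ell)+\tfrac12\big(e_{a-1}(\ell)-e_a(\ell)^2\big),\qquad e_a(0)=1 .
\]
By Lemma~\ref{lem:order} each $e_a$ is nonincreasing, so $e_a(\ell)^2\ge e_{a-1}(\ell)$. The limits satisfy $e_a^2=e_{a-1}$ and hence vanish, so $C^*=I$. Moreover $1/e_1(\ell+1)-1/e_1(\ell)=1/(2-e_1(\ell))\le1$, which gives $e_1(\ell)\ge1/(\ell+1)$. Thus $\|C_\ell-C^*\|\ge e_m(\ell)\ge(\ell+1)^{-1/2^{m-1}}$, as claimed in Theorem~\ref{thm:rates}.

\paragraph{Being non-affine is not enough when $m\ge2$.}
The layer $\Phi(z)=(z_1z_2,1)$ has $\kappa_I(I)=I$ and maps $\diag(r,r')$ to the fixed point $\diag(rr',1)$. Its limit therefore depends on $C_0$. Definition~\ref{def:nonlinear} excludes it, since $\Phi_1$ is linear in $z_1$.

\paragraph{A negative attracting fixed point.}
Take the MLP with $\phi(t)=\sqrt{2/27}\,(t^2-3)$, $\sigma_w=1$ and $\sigma_b=0$. Both $6$ and $1/2$ are fixed points of $v(q)=\frac2{27}(3q^2-6q+9)$, and $\kappa_{6,1/2}(c)=(4c^2-15)/27$. This map fixes $c=(27-\sqrt{969})/8\approx-0.52$, and $c^2<3$. By Theorem~\ref{thm:main}, this point attracts every $C_0\in(-\sqrt3,\sqrt3)$.

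\paragraph{Case 4 of the earlier theorem.}
For $\kappa(0)>0$ and $\kappa'(1)>1$, \citet[Theorem 1]{jh} state that
\[
|\rho_\ell-\rho^*|\le\frac{|\rho_0-\rho^*|}{1-|\rho_0|}\,\alpha^\ell,
\qquad \alpha=\max\Big\{1-\kappa(0),\ \kappa'(\rho^*),\ \frac{1-\rho^*}{2-\kappa'(\rho^*)}\Big\}.
\]
For $\phi(t)=t^2/\sqrt3$ we have $\kappa(\rho)=(1+2\rho^2)/3$, $\rho^*=1/2$ and $\alpha=2/3$. Fix $\ell$ and let $1-\rho_0=\frac14(3/4)^\ell$. Since $1-\kappa(\rho)\le\frac43(1-\rho)$, we get $\rho_\ell-\rho^*\ge1/4$. The stated bound is at most $2(8/9)^\ell$, which is below $1/4$ for $\ell\ge18$. By Theorem~\ref{thm:scalar}, the statement becomes correct with $\alpha=1/(2-\kappa'(\rho^*))$.

\end{document}
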